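# The Gap Dependence of Multiplayer Combinatorial Bandits Without Signaling Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplayer combinatorial bandits under full information asymmetry. The players draw independently from common arms, an infeasible joint action earns nothing, and each player sees only its own draw, whether or not the joint action was feasible. We ask for the smallest exponent $\kappa$ such that regret $O(\log T/\Delta^\kappa)$ is attainable when the best arm leads by an unknown gap $\Delta>0$. For three arms, and feasible sets that let all players share any one arm, we prove that the answer is $1$, $3/2$ or $2$, and we characterize each case. We then show that no algorithm can read such a feasible set and decide whether its exponent is $1$ or $3/2$. Among the sets with exponent $1$, no computable function of the number of players bounds the leading constant. The lower bounds hold even if the players share randomness and privately sample every arm in every round.

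**Keywords:** multi-agent learning, combinatorial bandits, information asymmetry, lower bounds, undecidability.

## 1 Introduction

In a stochastic multi-armed bandit, a learner whose best arm leads by $\Delta$ pays regret of order $\log T/\Delta$ over $T$ rounds (Lai and Robbins, 1985). Finding that arm takes about $\log T/\Delta^2$ samples, but confusing it with the runner-up costs only $\Delta$ per round.

Decentralization can make this confusion much more expensive. Suppose that several radios choose channels and only certain combinations work. When two channels are nearly tied, private measurements can lead the radios to an infeasible combination, and the whole reward is lost.

The paper *Multiplayer Combinatorial Bandits Under Information Asymmetry*, cited below as MCB, models such constraints by an arbitrary feasible set $\mathcal F$. In its Problem C, a player sees only its own action and reward. Theorems 7 and 12 of MCB state nearly logarithmic regret for this problem, and its Remark 8 notes a hidden dependence on $1/\Delta^2$. MCB also asks which feasibility structures make coordination a real difficulty.

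This leads to our question: *Given $\mathcal F$, how far can the dependence on the gap be improved?* With three arms, the answer can depend on whether a word in a finitely presented group is trivial.

**Our Contribution** We assume common arm distributions and feedback that does not reveal infeasibility. We also assume that $\mathcal F$ is *unanimous*, meaning that all players may pull any one arm together.

**(1) A trichotomy for three arms:** The optimal exponent of $1/\Delta$ is $1$, $3/2$ or $2$. We give a combinatorial condition and a matching algorithm for each case (Corollary 7).

**(2) A tight fractional exponent for a simple constraint:** With at least three players and three arms, the constraint "at most two arms are in use" has exponent exactly $3/2$. The upper bound uses shared randomness.

**(3) Undecidability:** For three arms, no algorithm separates exponent $1$ from exponent $3/2$ (Theorem 9). When the centralized rate $\log T/\Delta$ is attainable, the overhead in the number of players has no computable bound (Corollary 10).

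## 2 Related Works

**Information Asymmetric Bandits** Chang et al. (2022) introduced the asymmetry models that MCB extends to feasible sets. In the collision model, an observed zero reward can carry a message. Huang et al. (2022) and Pacchiano et al. (2023) use such messages to obtain regret of order $\log T/\Delta$. Our feedback provides no such channel.

**Bandits Without Communication** Bubeck and Budzinski (2020) and Bubeck et al. (2021) obtain $\tilde O(\sqrt T)$ regret when players must pull distinct arms. We borrow their random thresholds and their gradual transitions between joint actions. The closest work is Liu and Sellke (2022), who use the same feedback as we do. They determine the gap-dependent trade-offs for the distinct-arms constraint. In particular, $\tilde O(\Delta^{-2})$ is attainable there and no smaller exponent is. Like their proof, our lower bounds find a topological obstruction on a grid of instances and then count. Their obstruction forces a loss somewhere on a circle. Ours forces either a small loss on a circle or a large loss inside it, which produces the exponent $3/2$.

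**Distributed Computability** Herlihy and Shavit (1999) characterize wait-free solvability through maps on subdivided simplices. Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997) prove it undecidable by reduction from loop contractibility, and we take that idea from them. Here contractibility must be tied to a statistical rate. The reduction must also work with three arms and additive rewards.

**Undecidability in Learning** Ben-David et al. (2019) and Hanneke and Yang (2023) give learning problems on infinite domains whose learnability is independent of ZFC. Madani et al. (2003) prove undecidability for planning with hidden states. Our problems are finite and stateless, with i.i.d. rewards.

## 3 Preliminaries

**Problem Structure** There are $M\ge2$ players, $K\ge2$ arms and a known horizon $T\ge2$. Arm $k$ has a 1-subGaussian distribution with mean $\mu_k\in[0,1]$, common to all players. Draws are independent across players and rounds. Action $0$ means abstaining, with $\mu_0=0$.

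The team earns the sum of its draws if its joint action lies in the known set $\mathcal F\subseteq\{0,\dots,K\}^M$, and zero otherwise. Write $\vec k=(k,\dots,k)$. Outside Remark 1, $\mathcal F$ is always unanimous: $\vec k\in\mathcal F$ for every $k\in[K]$.

**Information Asymmetry** A player observes the draw from the arm it pulls, even when the joint action is infeasible, and nothing else. Before play, the players may agree on a strategy and a random seed.

**Remark 1 (Why the arms are common)** MCB allows means that differ between players. Under our feedback this can force linear regret. Take $\mathcal F=\{(1,0),(0,1)\}$, let player 1 have mean $0.4$, and let player 2 have mean $0.2$ or $0.6$. In any round, player 1 pulls with the same probability $p$ in both instances. The two expected losses are at least $0.2(1-p)$ and $0.2p$, so one instance has regret at least $T/10$. Mirfakhar et al. (2025) make a similar observation for collisions. Remark 9 of MCB relies on each player being able to estimate every joint action, and common arms make this possible.

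**Regret** We consider instances with a unique best arm $k^*$. Let $\Delta_k=\mu_{k^*}-\mu_k$ and $\Delta=\min_{k\ne k^*}\Delta_k$. The loss of a joint action and the regret are
$$L_\mu(\vec a)=M\mu_{k^*}-\mathbb I\{\vec a\in\mathcal F\}\sum_m\mu_{a_m},\qquad R_T=\sum_{t=1}^T\mathbb E\,L_\mu(\vec a_t).$$
Every action other than $\vec k^*$ has loss in $[\Delta,M]$. The combinatorial gap $\Delta_{\min}$ of MCB lies in $[\Delta,M\Delta]$. Define
$$W_\kappa(T)=\inf_{\text{strategies}}\ \sup_{\text{instances}}\Delta^\kappa R_T,\qquad \kappa(\mathcal F)=\inf\{\kappa\ge0: W_\kappa(T)\le T^{o(1)}\}.$$
We call $\kappa(\mathcal F)$ the *gap exponent*. Below, $c$ and $C$ denote positive absolute constants.

**Coordination Mechanism** The players use two kinds of structure in $\mathcal F$. The first handles a near tie between two arms.

**Definition 2 (Link)** Arms $j,k$ are *linked in $D$ steps* if there is a sequence $\gamma_{jk}(0)=\vec j,\dots,\gamma_{jk}(D)=\vec k$ in $\mathcal F\cap\{j,k\}^M$ whose consecutive terms differ in at most one coordinate. The set $\mathcal F$ is *linked* if every pair of arms is.

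The second handles a near tie among three arms. Let $\Gamma_N=\{u\in\mathbb Z_{\ge0}^3:u_1+u_2+u_3=N\}$. These are the vertices of the standard subdivision of a triangle into $N^2$ cells.

**Definition 3 (Filling)** For $K\ge3$, an *$N$-filling* of $\mathcal F$ consists of maps $A_1,\dots,A_M:\Gamma_N\to[3]$ such that:

- **(F1)** $A_m(u)\in\operatorname{supp}u$ for all $m$ and $u$.
- **(F2)** $(A_1(u^1),\dots,A_M(u^M))\in\mathcal F\cap[3]^M$ whenever $\|u^m-u^{m'}\|_\infty\le1$ for all $m,m'$.

The set $\mathcal F$ is *fillable* if it has an $N$-filling for some $N\ge1$.

Thus each player holds a Sperner labeling, and labels read at neighboring points are jointly feasible. When $K=3$, a fillable set is linked: move the players along a side of the triangle, one player and one grid step at a time.

## 4 The Gap Exponent Problem

Both of our algorithms run in epochs $\ell=0,1,\dots$ until time $T$. Given an accuracy parameter $\eta$, set
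$$\epsilon_\ell=2^{-\ell},\qquad \Lambda=2\log(2MKT^2),\qquad n_\ell=\left\lceil\Lambda/(\eta\epsilon_{\ell+1})^2\right\rceil.$$
Epoch $\ell$ has $K$ blocks of $n_\ell$ rounds. In block $k$ of epoch $0$, everyone pulls arm $k$.

At the start of each later epoch, a player averages all its samples of arm $k$ to get $\hat\mu_k$, and sets $\hat\Delta_k=\max_j\hat\mu_j-\hat\mu_k$. Hats always denote private quantities. We use the cutoff
$$\psi(x)=\min\{1,\max\{0,3-x\}\},$$
which equals $1$ for $x\le2$ and $0$ for $x\ge3$.

### 4.1 Fillable Sets: The Centralized Rate

Players cannot agree on the moment to eliminate an arm, so they lower its weight continuously. The filling converts their slightly different weights into a feasible joint action. For nonzero $s\in[0,1]^3$, define the probability vector
$$w^k(s)=s_ke_k+(1-s_k)\,s/\|s\|_1,$$
where $e_k$ is the $k$-th unit vector.

---
**Algorithm 1** `mFill`, for player $m$ in epoch $\ell\ge1$

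**Require:** $K=3$, an $N$-filling, $\eta=1/(200N)$

1. Set $\hat s_k=\psi(\hat\Delta_k/\epsilon_\ell)$ for $k=1,2,3$.
2. In block $k$, find a point $u\in\Gamma_N$ closest to $Nw^k(\hat s)$ in the maximum norm, and pull $A_m(u)$.

---

**Theorem 4** *If $K=3$ and $\mathcal F$ has an $N$-filling, Algorithm 1 satisfies*
$$R_T\le CMN^2\log(MT)/\Delta.$$
*With probability at least $1-1/T$, it plays only feasible actions.*

The proof is in Appendix B.1.

### 4.2 Linked Sets: Exponent at Most 3/2

Without a filling, the players try to agree exactly on which arms to explore. At accuracy $\epsilon$, they keep the arms whose gaps fall below a random threshold of order $\sqrt\epsilon$. Exploring those arms costs $O(\sqrt\epsilon)$ per round, and disagreement has probability $O(K\sqrt\epsilon)$. Once a winner emerges, the players move to it along the links.

---
**Algorithm 2** `mLink`, for player $m$ in epoch $\ell\ge1$

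**Require:** paths $\gamma_{jk}$ of length $D$, with $\gamma_{kk}$ constant; $\eta=1/(200D)$; shared thresholds $\tau_\ell\sim\mathrm{Unif}[2\sqrt{\epsilon_\ell},3\sqrt{\epsilon_\ell}]$

1. Let $\hat k$ be an empirically best arm, and let $\hat\Delta=\min_{k\neq\hat k}\hat\Delta_k$.
2. Set $\hat S=\{k:\hat\Delta_k\le\tau_\ell\}$ and $\hat p=\lfloor D(1-\psi(\hat\Delta/\epsilon_\ell))\rfloor$.
3. In block $k$, set $j=k$ if $k\in\hat S$, and $j=\min\hat S$ otherwise. Pull coordinate $m$ of $\gamma_{j\hat k}(\hat p)$.

---

**Theorem 5** *Let $K\ge2$. If every pair of arms is linked in $D$ steps, Algorithm 2 satisfies*
$$R_T\le CMK^2D^2\log(MKT)/\Delta^{3/2}.$$
*For any unanimous $\mathcal F$, running it with $D=1$ and the jumps $\gamma_{jk}=(\vec j,\vec k)$ gives $R_T\le CMK\log(MKT)/\Delta^2$.*

The proof is in Appendix B.2.

### 4.3 Lower Bounds

**Theorem 6** *Let $\mathcal F$ be unanimous and $\beta=1/(2K+2)$. The following bounds hold on unit-variance Gaussian instances, even if each player privately samples every arm in every round.*

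*(a) For $\kappa\in[0,1]$, $\;W_\kappa(T)\ge c\beta^{M+3}\,T^{(1-\kappa)/2}$.*

*(b) If $\mathcal F$ is not linked and $\kappa\in[1,2]$, then $W_\kappa(T)\ge c\beta^{M+3}\,T^{(2-\kappa)/2}/\log T$.*

*(c) If $K\ge3$, $\mathcal F$ has no $\lceil T^{1/4}\rceil$-filling and $\kappa\in[1,2]$, then $W_\kappa(T)\ge c\beta^{M+3}\,T^{(3/2-\kappa)/2}/\log T$.*

For part (c), we place a grid of mesh about $T^{-1/2}$ in a triangle of instances of side about $T^{-1/4}$. We label each grid point by the players' most likely actions. These labels cannot form a filling. Hence each round has a constant loss somewhere in the triangle, or a loss of order $T^{-1/4}$ on its boundary. Appendix B.3 gives the full proof.

Theorems 4–6 combine to give the classification.

**Corollary 7** *For $K=3$ and every unanimous $\mathcal F$,*
$$\kappa(\mathcal F)=\begin{cases}1&\text{if }\mathcal F\text{ is fillable},\\ 3/2&\text{if }\mathcal F\text{ is linked but not fillable},\\ 2&\text{if }\mathcal F\text{ is not linked}.\end{cases}$$
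*In each case $W_{\kappa(\mathcal F)}(T)=O_{\mathcal F}(\log T)$, while $W_\kappa(T)$ grows polynomially in $T$ for every $\kappa<\kappa(\mathcal F)$. The last two cases hold for all $K\ge3$.*

## 5 The Decision Problem

Whether a set is linked can be decided by graph search. We now show that fillability cannot be decided at all.

### 5.1 Fillings and Loops

Let $P$ be the triangle of probability vectors on $[3]$. For $\mathcal E\subseteq[3]^n$, define
$$X(\mathcal E)=\{(x_1,\dots,x_n)\in P^n:\operatorname{supp}x_1\times\dots\times\operatorname{supp}x_n\subseteq\mathcal E\}.$$
This is the space of independent randomizations that stay in $\mathcal E$ with certainty. A continuous loop $g:\partial P\to X(\mathcal E)$ is *admissible* if $\operatorname{supp}g_m(w)\subseteq\operatorname{supp}w$ for all $m$ and $w$.

**Lemma 8** *$\mathcal F$ is fillable if and only if some admissible loop is contractible in $X(\mathcal F\cap[3]^M)$.*

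The proof is in Appendix C.1. We need two building blocks.

**Ordered words.** Let $\mathcal O_n\subseteq[3]^n$ be the set of nondecreasing words. Given $w\in P$, color $[0,n]$ from left to right with the colors $1,2,3$ in proportions $w$. Let $\sigma_i(w)$ be the color distribution on $[i-1,i]$.

A point $x$ lies in $X(\mathcal O_n)$ exactly when $\max\operatorname{supp}x_i\le\min\operatorname{supp}x_{i+1}$ for all $i$. So $\sigma:P\to X(\mathcal O_n)$ is a homeomorphism, with inverse $x\mapsto\frac1n\sum_ix_i$. It satisfies $\operatorname{supp}\sigma_i(w)\subseteq\operatorname{supp}w$.

**The hexagon.** Let $\mathcal H$ consist of the words
$$h_0,\dots,h_5=11,\ 12,\ 22,\ 23,\ 33,\ 31.$$
Only cyclically consecutive words differ in exactly one coordinate, so $X(\mathcal H)$ is a circle with six edges. An admissible loop maps the corners of $P$ to $11,22,33$. It maps each side into the two-edge arc between the corresponding words. Such loops exist, and each winds once around the circle.

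### 5.2 Encoding a Loop in a Feasible Set

Let $Y$ be a finite connected simplicial complex on vertices $v_1,\dots,v_n$ that contains the edge loop $\lambda=v_1v_2v_3v_1$.

It is undecidable, given $Y$, whether $\lambda$ is contractible. This is a standard consequence of the existence of a finitely presented group with undecidable word problem (Novikov, 1955; Boone, 1959). Triangulate its presentation complex and represent a given word by an edge loop. Then attach a triangulated mapping cylinder along that loop, with three edges at its free end.

For a nonempty face $F$ of $Y$, let $y(F)\in\{1,2\}^n$ have the letter $2$ exactly at the vertices of $F$. Let $\mathcal Y$ be the set of these words. Write $y_0,\dots,y_5$ for the words of the faces $v_1,\ v_1v_2,\ v_2,\ v_2v_3,\ v_3,\ v_3v_1$. Set
$$\mathcal C=\{(h_i,y_i),(h_{i+1},y_i):i\in\mathbb Z_6\},\qquad q_0=11112,\quad q_1=31112,\quad q_2=33112.$$
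For $M=n+7$ players, define
$$\mathcal F_Y=\big(\mathcal O_5\times\mathcal H\times[3]^n\big)\ \cup\ \big(\{q_1\}\times\mathcal C\big)\ \cup\ \big(\{q_2\}\times[3]^2\times\mathcal Y\big).$$
The first part forces every admissible loop around the hexagon. The third part carries a copy of $Y$, and the middle part joins the hexagon to $\lambda$.

**Theorem 9** *The set $\mathcal F_Y$ is unanimous and linked in $M$ steps. It is fillable if and only if $\lambda$ is contractible in $Y$. Consequently, no algorithm can decide, given an explicitly listed unanimous and linked set on three arms, whether its gap exponent is $1$ or $3/2$.*

The conclusion also holds for sets closed under abstention. Adding actions in which some players abstain changes neither links nor fillings.

**Corollary 10** *There is no computable function $B$ such that every unanimous three-arm set with $M$ players and gap exponent $1$ satisfies $W_1(T)\le B(M)\log T$ for all $T\ge2$.*

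Both proofs are in Appendix C. By comparison, Theorem 5 gives every $\mathcal F_Y$ regret $O(M^3\log(MT)/\Delta^{3/2})$, so the overhead at exponent $3/2$ is polynomial.

## 6 Examples

**Ordered Assignments** The set $\mathcal O_M$ is fillable, because $\sigma$ extends an admissible loop to all of $P$. Its exponent is $1$, although it does not decompose into separate single-player problems.

**Two Players** The set $\mathcal H$ is linked, and none of its admissible loops is contractible. The exponent $3/2$ therefore occurs with two players and six feasible actions.

**Channel Budgets** If at most one arm may be in use, no pair of distinct arms is linked, and the exponent is $2$.

Now allow at most two arms in use, with $M,K\ge3$. This set is linked. To see that it is not fillable, we use an argument of Gale (1984). Suppose an admissible loop extends to a map $g$ on $P$. Then $(g_1+g_2+g_3)/3$ maps each face of $P$ into itself, so it is onto. At a preimage of the center, the rows $g_1,g_2,g_3$ form a doubly stochastic matrix. By Birkhoff's theorem its support contains a permutation, so three different arms are in use with positive probability. This is a contradiction, and the exponent is $3/2$.

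## 7 Conclusions and Future Work

For three common arms, unanimous feasible sets and feedback that hides infeasibility, we have determined the best power of the gap in Problem C. Paths in the feasible set decide whether $\Delta^{-2}$ can be improved. Contractibility of a loop decides whether the improvement reaches $\Delta^{-1}$, and no algorithm can test this in general.

The classification is incomplete for $K\ge4$. Linked sets have exponent in $[1,3/2]$, but we do not know whether intermediate values occur. Sets that are not unanimous also remain to be classified. Finally, our lower bounds do not apply when players can detect infeasibility and use it to signal.

## A Important Lemmas

Generate each player's samples from each arm in advance. Let $G$ be the event that, for every player, arm and $n\le T$, the average of the first $n$ samples is within $\sqrt{\Lambda/n}$ of its mean. A union bound gives $\Pr(G^c)\le2MKTe^{-\Lambda/2}=1/T$. Thus $G^c$ contributes at most $M$ to the regret.

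**Lemma 11 (Estimation)** *Let $r\in\{1,2\}$, $\eta\le1$ and $\ell\ge1$. Suppose that $G$ holds. Suppose also that in each epoch $i<\ell$, every player pulled arm $k$ throughout block $k$ whenever $\Delta_k^r\le\epsilon_i$. Then, from the start of epoch $\ell$ onward, every player has*
$$|\hat\Delta_k-\Delta_k|\le2\eta\max\{\epsilon_\ell,\Delta_k^r\}\quad\text{for all }k.\tag{1}$$

**Proof:** Fix $k$, and take the largest $i<\ell$ with $\Delta_k^r\le\epsilon_i$. It exists because $\epsilon_0=1$. The player has at least $n_i$ samples of arm $k$, so
$$|\hat\mu_k-\mu_k|\le\eta\epsilon_{i+1}\le\eta\max\{\epsilon_\ell,\Delta_k^r\}.$$
Since $\eta\Delta_k^r\le\Delta_k$, it follows that $|\max_j\hat\mu_j-\mu_{k^*}|\le\eta\epsilon_\ell$. Adding the two errors gives (1). $\square$

For the lower bounds, put $\delta=\beta/\sqrt T$ and absorb all private randomization into the seed. Fix the seed and a round $t$. On the Gaussian instance $\mu$, let $\alpha_m(\mu)$ be a most likely action of player $m$ in that round, and let $\bar L_t(\mu)$ be the expected loss.

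**Lemma 12 (Mixing nearby instances)** *If $\|\nu^m-\mu\|_2\le2\delta$ for all $m$, then*
$$\bar L_t(\mu)\ge\beta^M L_\mu\big(\alpha_1(\nu^1),\dots,\alpha_M(\nu^M)\big).$$

**Proof:** The action of player $m$ is a function of its own table of $T$ samples per arm. The laws of this table under $\mu$ and $\nu^m$ have KL divergence $T\|\mu-\nu^m\|_2^2/2\le2\beta^2$. By Pinsker's inequality, their total variation distance is at most $\beta$.

The action $\alpha_m(\nu^m)$ has probability at least $1/(K+1)=2\beta$ under $\nu^m$, and hence at least $\beta$ under $\mu$. The players' tables are independent and losses are nonnegative, so the claim follows. $\square$

## B Proofs for the Gap Exponent Problem

### B.1 Proof of Theorem 4

**Proof:** Work on $G$. We first show by induction that (1) holds with $r=1$ in every epoch $\ell\ge1$. Epoch $0$ samples all arms. If (1) holds in epoch $\ell$ and $\Delta_k\le\epsilon_\ell$, then $\hat\Delta_k\le2\epsilon_\ell$, so $\hat s_k=1$. In block $k$ the player selects $u=Ne_k$, and pulls $k$ by (F1). Lemma 11 then applies to epoch $\ell+1$.

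**The weights are close.** Fix $\ell\ge1$ and put $s_k=\psi(\Delta_k/\epsilon_\ell)$. If $\Delta_k\le4\epsilon_\ell$, then (1) gives $|\hat s_k-s_k|\le8\eta$. Otherwise $\hat\Delta_k\ge(1-2\eta)\Delta_k\ge3\epsilon_\ell$, so $\hat s_k=s_k=0$.

Both $s$ and $\hat s$ have a coordinate equal to $1$, and their $\ell_1$ norms differ by at most $24\eta$. Their normalizations therefore differ by at most $32\eta$ in each coordinate. Hence
$$\|Nw^k(\hat s)-Nw^k(s)\|_\infty\le40N\eta=1/5.$$

**The joint action is feasible.** In the cell containing $Nw^k(\hat s)$, some vertex has barycentric weight at least $1/3$, and so lies within distance $2/3$. The point $u^m$ selected by player $m$ thus satisfies
$$\|u^m-Nw^k(s)\|_\infty\le2/3+1/5<1.$$
Each coordinate of $u^m$ is therefore the floor or the ceiling of the corresponding coordinate of $Nw^k(s)$. So the points $u^m$ are pairwise within distance $1$, and $\operatorname{supp}u^m\subseteq\operatorname{supp}s$. By (F2) the joint action is feasible. By (F1) it uses only arms $j$ with $\Delta_j<3\epsilon_\ell$.

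**Summation.** The loss per round in epoch $\ell\ge0$ is at most $3M\epsilon_\ell$, and it is zero once $3\epsilon_\ell\le\Delta$. Therefore
$$R_T\le M+\sum_{\ell:\,3\epsilon_\ell>\Delta}9Mn_\ell\epsilon_\ell\le CMN^2\Lambda/\Delta.\qquad\square$$

### B.2 Proof of Theorem 5

**Proof:** Work on $G$. Let $\ell^*$ be the first index with $\Delta>\frac74\epsilon_{\ell^*}$. Then $\ell^*\ge1$, and $\Delta\le\frac72\epsilon_\ell$ for all $\ell\le\ell^*$.

Suppose (1) holds with $r=2$ for some $\ell\le\ell^*$. The functions $x\mapsto x\pm2\eta\max\{\epsilon_\ell,x^2\}$ are increasing on $[0,1]$. The numbers $\hat\Delta$ and $\Delta$ are the second smallest entries of $(\hat\Delta_k)$ and $(\Delta_k)$, so
$$|\hat\Delta-\Delta|\le2\eta\max\{\epsilon_\ell,\Delta^2\}\le7\eta\epsilon_\ell\le\frac{\epsilon_\ell}{20D}.\tag{2}$$

**Before epoch $\ell^*$.** For $1\le\ell<\ell^*$, (2) gives $\hat\Delta<2\epsilon_\ell$, so $\hat p=0$. If $\Delta_k^2\le\epsilon_\ell$, then (1) gives $\hat\Delta_k\le2\sqrt{\epsilon_\ell}\le\tau_\ell$, so the player pulls $k$ in block $k$. By induction and Lemma 11, (1) and (2) hold for all $1\le\ell\le\ell^*$. Their versions for $\ell^*$ remain valid afterward.

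**During and after epoch $\ell^*$.** For $k\ne k^*$, the same monotonicity gives $\hat\Delta_k\ge\Delta-\epsilon_{\ell^*}/20>\frac32\epsilon_{\ell^*}$. Hence every player has $\hat k=k^*$. In epoch $\ell^*$, (2) shows that the players' values of $\hat p$ differ by at most one. In each later epoch $\ell$ we have $\hat\Delta>3\epsilon_\ell$, so $\hat p=D$ and the loss is zero.

So far we have not used feasibility of the paths. Bounding each loss through epoch $\ell^*$ by $M$ gives
$$R_T\le M+MK\sum_{\ell\le\ell^*}n_\ell\le CMKD^2\Lambda/\Delta^2.$$
With $D=1$, this is the second claim.

**Agreement on the explored arms.** For $1\le\ell\le\ell^*$, let $E_\ell$ be the event that $|\tau_\ell-\Delta_k|>\epsilon_\ell$ for all $k$. Then $\Pr(E_\ell^c)\le2K\sqrt{\epsilon_\ell}$.

If $\Delta_k\le4\sqrt{\epsilon_\ell}$, the error in (1) is at most $32\eta\epsilon_\ell<\epsilon_\ell$. Otherwise both $\Delta_k$ and $\hat\Delta_k$ exceed $3\sqrt{\epsilon_\ell}$. On $G\cap E_\ell$, every player therefore has $\hat S=\{k:\Delta_k\le\tau_\ell\}$, and all use the same $j$ in each block.

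Their joint action is then $\vec j$, or a coordinatewise mixture of two consecutive terms of $\gamma_{jk^*}$. Those terms differ in at most one coordinate, so the mixture equals one of them. The action is feasible and loses at most $M\Delta_j\le3M\sqrt{\epsilon_\ell}$. Including epoch $0$, we obtain
$$R_T\le M+\sum_{\ell\le\ell^*}Kn_\ell(2K+3)M\sqrt{\epsilon_\ell}\le CMK^2D^2\Lambda/\Delta^{3/2}.\qquad\square$$

### B.3 Proof of Theorem 6

**Proof:** Fix a strategy, and let $W$ be the supremum of $\Delta^\kappa R_T$ over unit-variance Gaussian instances.

**Parts (a) and (b).** In part (b), relabel the arms so that $1$ and $2$ are not linked. For $z\in\mathbb Z+\frac12$ with $|z|\delta\le\frac12$, let
$$\mu^z=(\tfrac12+z\delta,\ \tfrac12,\ 0,\dots,0).$$
This instance has gap $|z|\delta$.

No joint action is optimal on both $\mu^{1/2}$ and $\mu^{-1/2}$. Applying Lemma 12 to both, with every $\nu^m=\mu^{1/2}$, gives $\bar L_t(\mu^{1/2})+\bar L_t(\mu^{-1/2})\ge\beta^M\delta/2$. Summing over rounds and averaging over seeds gives $W\ge(\delta/2)^\kappa\beta^MT\delta/4$. This proves (a).

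On every $\mu^z$, an action outside $\mathcal F\cap\{1,2\}^M$ loses at least $1/2$. The two extreme instances have gaps at least $1/4$, and their optimal actions are $\vec2$ and $\vec1$.

Suppose $\bar L_t(\mu^z)<\beta^M/4$ for all $z$. By Lemma 12, the joint actions $\alpha(\mu^z)$ begin at $\vec2$ and end at $\vec1$. By the same lemma, every coordinatewise mixture of $\alpha(\mu^z)$ and $\alpha(\mu^{z+1})$ lies in $\mathcal F\cap\{1,2\}^M$. Changing one coordinate at a time then links arms $1$ and $2$, a contradiction. Summing over rounds and averaging over seeds, we get
$$\frac{\beta^MT}4\le\sum_zR_T(\mu^z)\le W\delta^{-\kappa}\sum_z|z|^{-\kappa}\le CW\delta^{-\kappa}\log\frac1\delta.$$
Since $\delta^{-\kappa}\le\beta^{-2}T^{\kappa/2}$ and $\log(1/\delta)\le C\beta^{-1}\log T$, this proves (b).

**Part (c).** Put $N=\lceil T^{1/4}\rceil\ge2$. For $u\in\Gamma_N$, set
$$\mu^u_k=\frac12+\delta\Big(u_k+\frac{k-1}3\Big)\quad(k\le3),\qquad\mu^u_k=0\quad(k>3).$$
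These means lie in $[0,1]$, and the first three are distinct. Fix a seed and a round, and define $A_m(u)=\alpha_m(\mu^u)$. These maps are not an $N$-filling, which leaves two cases.

- *(F2) fails at points $u^1,\dots,u^M$.* The offending action lies outside $\mathcal F\cap[3]^M$, so it loses at least $1/2$. Since $\|\mu^{u^m}-\mu^{u^1}\|_2\le2\delta$, Lemma 12 gives $\bar L_t(\mu^{u^1})\ge\beta^M/2$.
- *(F2) holds and (F1) fails.* All labels then lie in $[3]$, and $A_m(u)=k$ for some $m$ and some $u$ with $u_k=0$. At this boundary point, arm $k$ has gap at least $\delta(N/2-2/3)\ge\delta N/6$. Lemma 12 gives $\bar L_t(\mu^u)\ge\beta^M\delta N/6$.

Let $\partial\Gamma_N$ be the set of grid points with a zero coordinate. Weighting the two cases, summing over rounds and averaging over seeds gives
$$\beta^MT\le2\sum_{u\in\Gamma_N}R_T(\mu^u)+\frac6{\delta N}\sum_{u\in\partial\Gamma_N}R_T(\mu^u).\tag{3}$$

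Let $j(u)\in\{0,\dots,N\}$ be the difference between the two largest coordinates of $u$. The gap of $\mu^u$ is at least $\frac\delta3\max\{1,j(u)\}$. A point $u$ is determined by $j(u)$, its smallest coordinate and the ordering of its coordinates. Each value of $j$ therefore occurs at most $6N$ times in $\Gamma_N$, and at most $6$ times in $\partial\Gamma_N$.

Substituting $R_T\le W\Delta^{-\kappa}$ into (3) yields
$$\beta^MT\le W\Big(\frac3\delta\Big)^\kappa(2+\log N)\Big(12N+\frac{36}{\delta N}\Big)\le CW\beta^{-3}\,T^{\kappa/2+1/4}\log T.$$
This proves (c). $\square$

## C Proofs for the Decision Problem

### C.1 Proof of Lemma 8

**Proof:** Given an $N$-filling, set $g_m(u/N)=e_{A_m(u)}$ and interpolate linearly on each cell. By (F2), $g$ maps $P$ into $X(\mathcal F\cap[3]^M)$. By (F1), its restriction to $\partial P$ is admissible. This loop is contractible because it extends to $P$.

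Conversely, extend a contractible admissible loop to a continuous map $g:P\to X(\mathcal F\cap[3]^M)$. By uniform continuity, choose $N$ so that $\|g_m(w)-g_m(w')\|_\infty<1/3$ for all $m$ whenever $\|w-w'\|_\infty\le1/N$. Let $A_m(u)$ be a most likely arm under $g_m(u/N)$.

Admissibility gives (F1) on the boundary, and (F1) is vacuous in the interior. If $u^1,\dots,u^M$ are pairwise within distance $1$, then $A_m(u^m)\in\operatorname{supp}g_m(u^1/N)$ for every $m$. This gives (F2). $\square$

### C.2 Proof of Theorem 9

**Proof:** The first part of $\mathcal F_Y$ contains $\vec1,\vec2,\vec3$. To link two arms, switch each player once. Switch the first five in an order that keeps their word nondecreasing, the next two along the hexagon, and the rest in any order.

**The pieces.** Call two words adjacent if they differ in exactly one coordinate. Call a product of nonempty subsets of $[3]$ a *box*. In a box with more than two elements, every element lies on a cycle of length $3$ or $4$.

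Adjacent elements of $\mathcal C$ must share their $h$-part or their $y$-part. The adjacency graph of $\mathcal C$ is therefore a 12-cycle, and $X(\mathcal C)$ is a circle. Its projection to $X(\mathcal H)$ winds once. Its projection to $X(\mathcal Y)$ traverses $y_0,\dots,y_5$ once.

Describe a point of $X(\mathcal Y)$ by the vector $z\in[0,1]^n$ of probabilities of the letter $2$. The possible vectors are exactly those with $\max_iz_i=1$ whose support is a face of $Y$. Thus $z\mapsto z/\|z\|_1$ is a homeomorphism from $X(\mathcal Y)$ to $Y$. It takes the cycle $y_0,\dots,y_5$ to $\lambda$.

**How the pieces meet.** The only nondecreasing word adjacent to $q_1=31112$ is $q_0$. No nondecreasing word is adjacent to $q_2=33112$. So $q_0q_1q_2$ is a pendant path attached to $\mathcal O_5$. A box in $\mathcal O_5\cup\{q_1,q_2\}$ must therefore lie in $\mathcal O_5$, in $\{q_0,q_1\}$ or in $\{q_1,q_2\}$.

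Since $\mathcal C\subseteq\mathcal H\times\mathcal Y$, it follows that
$$X(\mathcal F_Y)=Z_0\ \cup\ \big([0,2]\times X(\mathcal C)\big)\ \cup\ Z_2,$$
where $[0,2]$ parametrizes the pendant path and
$$Z_0=X(\mathcal O_5)\times X(\mathcal H)\times P^n,\qquad Z_2=\{q_2\}\times P^2\times X(\mathcal Y).$$
The spaces $Z_0$ and $Z_2$ are disjoint, and the cylinder meets them exactly at its two ends.

**The fundamental group.** Both $X(\mathcal O_5)$ and $P$ are contractible. Hence $\pi_1(Z_0)\cong\mathbb Z$, and the first end of the cylinder generates this group. Likewise $\pi_1(Z_2)\cong\pi_1(Y)$, and the second end represents $\lambda$.

Apply van Kampen's theorem to the complements of $Z_2$ and $Z_0$. These open sets deformation retract to $Z_0$ and $Z_2$, and their intersection is the open cylinder. The map $\pi_1(X(\mathcal C))\to\pi_1(Z_0)$ is an isomorphism, so $\pi_1(Z_2)\to\pi_1(X(\mathcal F_Y))$ is one too. A generator of $\pi_1(Z_0)$ is therefore contractible in $X(\mathcal F_Y)$ exactly when $\lambda$ is contractible in $Y$.

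**Admissible loops.** Each point of an admissible loop involves at most two arms, while $q_1$ and $q_2$ each use all three. Every admissible loop therefore lies in $Z_0$. Its projection to $X(\mathcal H)$ is admissible and winds once, so the loop generates $\pi_1(Z_0)$.

At least one admissible loop exists. Use $\sigma(w)$ for the first five players, an admissible loop in $X(\mathcal H)$ for the next two, and $w$ itself for each remaining player.

By Lemma 8, $\mathcal F_Y$ is fillable if and only if $\lambda$ is contractible. The set $\mathcal F_Y$ is computable from $Y$, so Corollary 7 gives the undecidability claim. $\square$

### C.3 Proof of Corollary 10

**Proof:** Suppose such a function $B$ exists, and take the constant $c$ of Theorem 6 to be rational. Given $Y$, construct $\mathcal F_Y$ and compute a horizon $T\ge2$ with
$$c\,8^{-M-3}\,T^{1/4}>B(M)\log^2T.$$
If $\mathcal F_Y$ is fillable, its gap exponent is $1$, so $W_1(T)\le B(M)\log T$. Theorem 6(c) with $\kappa=1$ then forces $\mathcal F_Y$ to have a $\lceil T^{1/4}\rceil$-filling.

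Thus $\mathcal F_Y$ is fillable if and only if it has a filling of this particular size. A finite search decides the latter, which contradicts Theorem 9. $\square$
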